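# Exact Sampling from Bregman Projections onto the Simplex in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the cost of drawing an action from a Bregman projection onto the $d$-dimensional simplex. The divergence is induced by an arbitrary $\omega$-potential, accessed through its values and those of its inverse. Computing even one coordinate of the projection to inverse-polynomial accuracy requires $\Omega(d)$ evaluations. We show that one can nevertheless sample from the projection exactly in expected time $\mathcal O(\log^2 d)$, using a search tree that is updated in $\mathcal O(\log d)$ time per modified coordinate. The constants do not depend on the potential. We prove a matching lower bound, and determine the optimal cost for every total variation error $\gamma\le 1/d$. For a class that contains the Tsallis and generalized KL potentials, exact sampling takes expected time $\mathcal O(\log d)$. As a consequence, every implicitly normalized bandit algorithm can be run in polylogarithmic time per round, and every $\omega$-potential can be used in expected polynomial time on the exponentially many paths of an acyclic network.**

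## I. Introduction

Mirror descent [14] and dual averaging [15] turn a vector of scores $y\in\mathbb R^d$ into a point of the simplex $\Delta$ by solving
$$x^\star(y)=\arg\min_{x\in\Delta}\ \psi(x)-\langle y,x\rangle. \tag{1}$$
This is the Bregman projection of $(\nabla\psi)^{-1}(y)$. In online learning, $x^\star$ often serves only to draw an action and to weight its loss. The standard example is the implicitly normalized forecaster of Audibert and Bubeck [1], shown in Algorithm 1. With suitable choices of $\psi$, it has optimal regret in both adversarial and stochastic bandit problems [21].

---
**Algorithm 1** Implicitly normalized forecaster.

1. Initialize $y=0$.
2. **for** $\tau=1,\dots,T$ **do**
3. &emsp;Choose $\psi$, possibly depending on the past, and let $x=x^\star(y)$.
4. &emsp;Play $i_\tau\sim x$ and observe its loss $\ell^{(\tau)}_{i_\tau}\in[0,1]$.
5. &emsp;Update $y_{i_\tau}\leftarrow y_{i_\tau}-\ell^{(\tau)}_{i_\tau}/x_{i_\tau}$.

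---

Only one score changes per round, but all coordinates of $x$ can move, because they are coupled through the dual variable of (1). Krichene, Krichene and Bayen [11] studied this problem for functions $\psi$ induced by $\omega$-potentials [2]. They approximate the projection by bisection in time $\mathcal O(d\log\frac1\epsilon)$; see also Hochbaum [9] for general separable objectives. For exponential potentials, they compute it exactly in expected time $\mathcal O(d)$. They point out that exactness relies on a closed form for the dual variable, and raise the question of which other divergences lead to efficient methods.

To our knowledge, published sublinear-time methods also rely on closed forms. Duchi et al. [8] maintain the Euclidean projection under sparse updates with a search tree. For exponential weights the normalization factors out, which allows polylogarithmic time per round (Chewi et al. [6]) and even constant time [12], [17]. The cost of solving (1) for other potentials is one motivation for perturbed-leader algorithms [10], whose cost has been brought down to $\mathcal O(d\log d)$ per round [5].

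In this article, we show that sampling requires neither a closed form nor linear time. For $0\le\gamma\le 1/d$, the optimal expected cost of sampling from (1) within total variation $\gamma$, over all $\omega$-potentials, is of order
$$Q(d,\gamma)=\log d\cdot\min\Big\{\log d,\ \log\big(2+\log_d\tfrac1\gamma\big)\Big\}. \tag{2}$$
This is $\log^2d$ for exact sampling, and of order $\log d$ for any inverse-polynomial error.

Section II rewrites the optimality conditions as a membership test that does not involve the dual variable. For every potential, the margin of this test at a random point is below $\delta$ with probability $\mathcal O(\delta)$. Section III turns this fact into a sampler. Section IV proves the upper bounds, and Section V proves the lower bound. Section VI gives applications to bandits and to networks.

Several of our tools are classical. Refining an acceptance test only when it is inconclusive is the series method [7]. Geometric blocks of sorted weights were used as a rejection envelope in [6], where the weights are explicit up to a common factor. Adaptive stratification for monotone integrands is due to Novak [16].

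## II. Bregman projection and optimality conditions

*Definition 1 ([11]):* Let $\omega\le0$ and $a\in(-\infty,+\infty]$. An $\omega$-potential is an increasing $C^1$-diffeomorphism $\phi:(-\infty,a)\to(\omega,\infty)$ such that $\int_0^1\phi^{-1}$ is finite. It induces $\psi(x)=\sum_i\int_1^{x_i}\phi^{-1}(u)\,du$.

A learning rate $\eta$ amounts to replacing $\phi$ by $u\mapsto\phi(\eta u)$. Throughout, $d\ge2$. Let $f(u)=\max(\phi(u),0)$ for $u<a$ and $f(u)=+\infty$ for $u\geq a$, and define
$$F(\nu)=\sum_{i=1}^d f(y_i+\nu).$$
The function $F$ increases continuously from $0$ to $+\infty$, and strictly wherever it is positive and finite. By Proposition 2 of [11], the solution of (1) is
$$x_i^\star=f(y_i+\nu^\star),\qquad\text{where } F(\nu^\star)=1. \tag{3}$$

An *evaluation* is a call to $\phi$ or $\phi^{-1}$, and $a$ is known. We charge unit time for an evaluation, an arithmetic operation, a comparison, and a uniform or exponential random variable.

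### A. Computing a coordinate takes linear time

*Proposition 1:* Suppose an algorithm computes $x_1^\star$ within $1/(24d^3)$ with probability at least $2/3$, for every $y$ and every $\omega$-potential. Then it makes $\Omega(d)$ expected evaluations on some input.

*Proof:* Let $c=\frac2{d(d+1)}$, $s=c/8$ and $y_i=ic$, so that $\sum_iy_i=1$. Start from a potential equal to the identity on $[c/2,\infty)$. Given $b\in\{0,1\}^d$, modify it inside each interval $(y_i-\frac c2,y_i+\frac c2)$ with $b_i=1$, so that $\phi(u)=u+s$ for $|u-y_i|\le s$. Each evaluation then depends on at most one bit, and
$$x_1^\star=c+sb_1-\frac sd\sum_ib_i.$$
The required approximation, together with $b_1$, determines the parity of $b$. For uniform $b$, guessing the parity with probability $2/3$ requires reading all bits with probability at least $1/3$. ∎

### B. The region below the projection

Equip $H=\{1,\dots,d\}\times(0,\infty)$ with the product of counting measure and Lebesgue measure, denoted $\mathrm{vol}$. Define
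$$\Omega=\{(i,u)\in H:u<x_i^\star\},\qquad \Lambda(i,u)=F\big(\phi^{-1}(u)-y_i\big).$$
The set $\Omega$ has volume one, and the index of a uniform point of $\Omega$ has law $x^\star$.

*Proposition 2:* We have $\Omega=\{\Lambda<1\}$, and $\mathrm{vol}\{|\Lambda-1|\le\delta\}\le2\delta$ for every $\delta>0$.

*Proof:* For $s\in(0,\infty)$, let $\nu_s$ be the unique solution of $F(\nu_s)=s$. Then
$$\Lambda(i,u)<s\iff\phi^{-1}(u)-y_i<\nu_s\iff u<f(y_i+\nu_s).$$
Taking $s=1$ gives the first claim. Summing over $i$ gives $\mathrm{vol}\{\Lambda<s\}=F(\nu_s)=s$, which implies the second. ∎

## III. Sampling without the dual variable

### A. Covers

*Definition 2:* A $\kappa$-cover of $y$ is a partition of the indices into cells $C$, with labels $z_C\ge\max_{i\in C}y_i$, such that for every $s\in\mathbb R$,
$$\sum_{C:\,z_C\ge s}|C|\ \le\ \kappa\,\big|\{i:y_i\ge s\}\big|. \tag{4}$$
We associate to it the function $G(\nu)=\sum_C|C|\,f(z_C+\nu)$.

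*Proposition 3:* For every $\kappa$-cover and every potential, $F\le G\le\kappa F$.

*Proof:* The first inequality holds because $f$ is nondecreasing. For $t>0$, the set $\{z:f(z+\nu)\ge t\}$ is a half-line $[s_t,\infty)$. Applying (4) at $s_t$ and integrating over $t$ gives the second. ∎

### B. The sampling algorithm

Algorithm 2 uses a $4$-cover and a procedure $\mathrm{Test}(\nu)$, which answers the question "is $F(\nu)<1$?". It finds an envelope of $\Omega$ of constant volume, and then samples from $\Omega$ by rejection. Its last loop produces an estimate of $x_i^\star$, which will serve as an importance weight.

We call *ideal law* the law of the pair $(i,\,Ux_i^\star)$, where $i\sim x^\star$ and $U$ is an independent uniform variable on $[\frac12,1]$.

---
**Algorithm 2** Sampling from the projection.

1. **repeat**
2. &emsp;Draw independent standard exponential variables $E_C$.
3. &emsp;Set $\bar\nu=\min_C\big(\phi^{-1}(6E_C/|C|)-z_C\big)$.
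4. **until** $4\le G(\bar\nu)\le8$
5. **repeat**
6. &emsp;Draw a cell $C$ with probability $|C|f(z_C+\bar\nu)/G(\bar\nu)$.
7. &emsp;Draw $i$ uniformly in $C$, and $u$ uniformly in $(0,f(z_C+\bar\nu))$.
8. **until** $\mathrm{Test}(\phi^{-1}(u)-y_i)$ answers yes
9. **while** $\mathrm{Test}(\phi^{-1}(2u)-y_i)$ answers yes **do** $u\leftarrow2u$
10. Return $(i,u)$.

---

In the next statement, cost can mean either time or number of evaluations.

*Proposition 4:* Suppose the cover has $L$ cells, and a uniform element of a cell can be drawn, with its score, at cost $c$. Suppose that for every $\nu$, the test uses fresh randomness, errs with probability at most $\beta\le\frac12$, and has expected cost at most
$$c+\sum_jc_j\,\mathbf 1\{|F(\nu)-1|\le\delta_j\}. \tag{5}$$
Then the output of Algorithm 2 is within total variation $20\beta$ of the ideal law, and the expected cost is $\mathcal O\big(L+c+\sum_jc_j\delta_j\big)$.

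*Proof:* We first consider lines 1–4. For every $\nu$, one pass satisfies
$$\mathbb P(\bar\nu>\nu)=\prod_C\mathbb P\big(6E_C>|C|f(z_C+\nu)\big)=e^{-G(\nu)/6}.$$
Like $F$, the function $G$ is continuous, and strictly increasing where it is positive and finite. Hence a pass succeeds with probability $e^{-2/3}-e^{-4/3}>\frac15$, and the loop has expected cost $\mathcal O(L)$.

Condition on the resulting $\bar\nu$ and write $g=G(\bar\nu)\in[4,8]$. Proposition 3 gives $F(\bar\nu)\ge1$, so $\bar\nu\ge\nu^\star$. Lines 6–7 therefore draw a uniform point from a set of volume $g$ that contains $\Omega$.

Suppose for a moment that the test never errs. By Proposition 2, the accepted point is uniform in $\Omega$. Thus $i\sim x^\star$ and, given $i$, the variable $u$ is uniform on $(0,x_i^\star)$. After line 9, $u$ lies in $[x_i^\star/2,x_i^\star)$, where its density is $\sum_{k\ge0}2^{-k}/x_i^\star=2/x_i^\star$. The output has the ideal law.

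Now allow errors. Say that $(i,u)$ is *submitted* when $\mathrm{Test}(\phi^{-1}(u)-y_i)$ is called, and fix a measurable set $A\subseteq H$.

- Each pass of lines 5–8 succeeds with probability at least $(1-\beta)/g$, so there are at most $2g\le16$ passes in expectation. By Wald's identity, they submit at most $2\,\mathrm{vol}(A)$ points of $A$ in expectation. In particular, the accepted point $(i,u_0)$ has density at most $2$.
- The $k$-th point submitted in line 9, if any, is $(i,2^ku_0)$, whose density is at most $2^{1-k}$. So line 9 also submits at most $2\,\mathrm{vol}(A)$ points of $A$ in expectation.
- Taking $A=\Omega$, line 9 submits at most $2$ points of $\Omega$ in expectation. Each point outside $\Omega$ ends the loop with probability at least $\frac12$, so it submits at most $2$ such points in expectation.

The expected number of tests is thus at most $20$, and the probability that any of them errs is at most $20\beta$. Coupling with the error-free run proves the first claim.

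Finally, take $A=\{|\Lambda-1|\le\delta_j\}$. By Proposition 2, the expected number of tests that incur the term $c_j$ in (5) is at most $8\delta_j$. ∎

*Example 1 (Dense updates):* Use singleton cells, and compute $F(\nu)$ by summation. Proposition 4 gives an exact sample in expected time $\mathcal O(d)$, for every $\omega$-potential and without any preprocessing.

## IV. Efficient sampling with $\omega$-potentials

### A. A cover that supports sparse updates

We store the scores in decreasing order at the leaves of a weight-balanced binary tree, in which each child holds at least a quarter of the leaves of its parent. We identify a node $C$ with its set of leaves, and store its size and the minimum, maximum and sum of its scores.

We use two standard facts about these trees [4], [20]. An insertion or deletion takes $\mathcal O(\log d)$ time in the worst case. If a rotation at a node $C$ is charged $\mathcal O(|C|)$ time, the same bound holds in the amortized sense.

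A uniform leaf of a node can be drawn in $\mathcal O(\log d)$ time by descending the tree, which suffices for exact sampling. For approximate sampling, each node also keeps an unordered array of its leaves, and each leaf keeps pointers to its occurrences. A uniform leaf is then drawn in constant time. An update changes $\mathcal O(\log d)$ array entries, and a rotation at $C$ rebuilds $\mathcal O(1)$ arrays of size at most $|C|$. Updates therefore take $\mathcal O(\log d)$ amortized time.

The *blocks* are the leftmost leaf and the right children of the nodes on the leftmost path. They partition the leaves, and their number $L$ is $\Theta(\log d)$. Label each block with its largest score.

The blocks form a $4$-cover. Indeed, let $B$ be the last block with $z_B\ge s$, and let $P$ be the number of leaves that precede it. At least $P+1$ scores are at least $s$. By balance, the blocks up to and including $B$ contain at most $\max(1,4P)$ leaves. In the rest of this section, $G$ refers to this cover.

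### B. An adaptive test

Given $\nu$, let $p_C$ and $q_C$ be the smallest and largest values of $f(y_i+\nu)$ over $i\in C$, and set
$$r(C)=|C|\,(q_C-p_C).$$
These quantities cost two evaluations. Algorithm 3 uses the parameters $J=\lceil\log_2d\rceil$ and $\theta_j=4^{-j}/L$. When $\beta>0$, it also uses
$$\lambda=\ln\frac{2(J+1)d}\beta,\qquad \rho_j=\sqrt{11\lambda\,8^{-j}/L}.$$

---
**Algorithm 3** $\mathrm{Test}(\nu)$, with error probability $\beta\ge0$.

1. If $G(\nu)\ge4$, return no. Otherwise let $\mathcal P$ be the set of blocks.
2. **for** $j=0,\dots,J$ **do**
3. &emsp;While some $C\in\mathcal P$ has $r(C)>\theta_j$, replace it with its two children.
4. &emsp;Let $F_-=\sum_{C\in\mathcal P}|C|p_C$ and $F_+=\sum_{C\in\mathcal P}|C|q_C$.
5. &emsp;If $F_+<1$, return yes. If $F_-\ge1$, return no.
6. &emsp;**if** $\beta>0$ **then**
7. &emsp;&emsp;Draw independent uniform $i_C\in C$, and let $\hat F=\sum_{C\in\mathcal P}|C|f(y_{i_C}+\nu)$.
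8. &emsp;&emsp;If $\hat F<1-\rho_j$, return yes. If $\hat F>1+\rho_j$, return no.
9. Compute $F(\nu)$ by summation and answer accordingly.

---

*Proposition 5:* After line 3 of stage $j$, we have $|\mathcal P|\le21L2^j$.

*Proof:* Every node split so far has $r(C)>\theta_j$. We count such nodes inside a block $B$. Say that $C\subseteq B$ has *class* $k\geq 0$ if
$$(3/4)^{k+1}|B|<|C|\le(3/4)^k|B|.$$
A child has at most three quarters of the leaves of its parent, so the nodes of one class are disjoint. There are thus at most $(4/3)^{k+1}$ nodes of class $k$. Since the leaves are sorted, their differences $q_C-p_C$ sum to at most $q_B-p_B$. Their values $r(C)$ therefore sum to at most $(3/4)^kr(B)$.

With $X=\sqrt{r(B)/\theta_j}$, the number of nodes of $B$ with $r(C)>\theta_j$ is at most
$$\sum_{k\ge0}\min\big\{(4/3)^{k+1},\ (3/4)^kX^2\big\}\le\tfrac{16}3X+4X\le10X,$$
where we split the sum according to whether $(4/3)^k\le X$. Line 1 ensures that $\sum_Br(B)\le G(\nu)<4$. By the Cauchy–Schwarz inequality, the total number of splits is at most $10\sqrt{4L/\theta_j}=20L2^j$. Each split adds one cell. ∎

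*Theorem 1:* Let $0\le\gamma\le1$. For every $\omega$-potential and every $y$, Algorithms 2 and 3 with $\beta=\gamma/20$ return a pair within total variation $\gamma$ of the ideal law, in expected time $\mathcal O(Q(d,\gamma))$. In particular, an exact sample takes expected time $\mathcal O(\log^2d)$.

Changing one score takes $\mathcal O(\log d)$ time, in the worst case if $\gamma=0$ and amortized otherwise. All constants are absolute. The tree does not depend on the potential, which may change between calls.

*Proof:* The answers in lines 1, 5 and 9 are always correct. By Proposition 5, stage $j$ takes $\mathcal O(L2^j)$ time, and
$$F_+-F_-=\sum_Cr(C)\le21\cdot2^{-j},\qquad\sum_Cr(C)^2\le21\cdot8^{-j}/L.$$

Suppose first that $\beta=0$. If stage $j$ is inconclusive, then both $1$ and $F(\nu)$ lie in $[F_-,F_+]$, so $|F(\nu)-1|\le21\cdot2^{-j}$. The next stage, or line 9 when $j=J$, takes $\mathcal O(L2^j)$ time. Hence (5) holds with
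$$c=\mathcal O(L),\qquad c_j=\mathcal O(L2^j),\qquad \delta_j=21\cdot2^{-j}.$$
Proposition 4 gives the ideal law in expected time $\mathcal O(LJ)=\mathcal O(\log^2d)$.

Now let $\beta>0$. The estimate $\hat F$ has mean $F(\nu)$, and its independent terms lie in intervals of lengths $r(C)$. Hoeffding's inequality gives $\mathbb P(|\hat F-F(\nu)|>\rho_j)\le2e^{-\lambda}$. The probability of such a deviation at any stage is at most $\beta/d$. Since a test never takes more than $\mathcal O(Ld)$ time, this event contributes $\mathcal O(L)$ to its expected time.

Outside this event, line 8 answers correctly, and it is inconclusive only if $|F(\nu)-1|\le2\rho_j$. Thus (5) holds with $\delta_j=\min\{21\cdot2^{-j},2\rho_j\}$, and
$$\sum_{j\le J}c_j\delta_j=\mathcal O\Big(L\sum_{j\le J}\min\Big\{1,\sqrt{\tfrac{\lambda}{L2^j}}\Big\}\Big)=\mathcal O\big(L\min\{J,\log(2+\lambda/L)\}\big).$$
Since $\lambda/L=\mathcal O(1+\log_d\frac1\gamma)$, Proposition 4 concludes the proof. ∎

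### C. Exact sampling in logarithmic time with regular potentials

*Definition 3:* A potential is $\Gamma$-regular if $\chi=\phi'\circ\phi^{-1}$ is nondecreasing on $(0,\infty)$ and satisfies $\chi(2x)\le\Gamma\chi(x)$ for all $x>0$.

The exponential potentials $e^{u-1}-\epsilon$ of [11] have $\chi(x)=x+\epsilon$. The Tsallis potentials $(-u)^{-q}$, with $q>1$, have $\chi(x)=qx^{1+1/q}$. All of these are $4$-regular. Since $1/\chi$ is the second derivative of a summand of $\psi$, positive combinations of the corresponding functions $\psi$ are again $4$-regular.

*Theorem 2:* For $\Gamma$-regular potentials, the ideal law can be sampled exactly in expected time $\mathcal O(\log d)$, with a constant that depends only on $\Gamma$.

*Proof:* The function $f$ is now convex. Let $m_C$ be the mean of $y_i+\nu$ over $i\in C$, and let $\bar f_C$ be the chord of $f$ between the extreme values of $y_i+\nu$ on $C$. Then
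$$|C|f(m_C)\le\sum_{i\in C}f(y_i+\nu)\le|C|\bar f_C(m_C).$$
Run Algorithm 3 with $\beta=0$ and three changes. Use these two bounds in line 4, replace $r(C)$ by their difference $e(C)$, and take $\theta_j=2^{-5j/2}/L$.

We always have $e(C)\le|C|(q_C-p_C)$. If $0<p_C<q_C$, the chord has slope at most $\chi(q_C)$, while $f$ lies above its tangent at the left endpoint, which has slope $\chi(p_C)$. Therefore
$$\frac{e(C)}{|C|}\le(q_C-p_C)\Big(1-\frac{\chi(p_C)}{\chi(q_C)}\Big)\le(q_C-p_C)\ln\frac{\chi(q_C)}{\chi(p_C)}. \tag{6}$$

Fix a block $B$ and let $V_B=|B|q_B$. If $V_B\le\theta_j$, no node of $B$ is split. Otherwise, fix a class $k$ and put $t=(4/3)^k\theta_j/V_B$. A node of class $k$ with $e(C)>\theta_j$ satisfies
$$q_C-p_C\ge e(C)/|C|>tq_B,$$
which forces $t<1$. The intervals $[p_C,q_C]$ of these nodes have disjoint interiors, so all but at most one lie in $[tq_B,q_B]$.

Let $N$ be the number of them that do. Over these $N$ nodes, the first factors on the right of (6) sum to at most $q_B$. By regularity, the second factors sum to at most $\lceil\log_2\frac1t\rceil\ln\Gamma$. The Cauchy–Schwarz inequality gives
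$$N\sqrt{tq_B}\le\sqrt{q_B\lceil\log_2\tfrac1t\rceil\ln\Gamma},$$
and hence $N+1=\mathcal O(t^{-2/3})$. The number of splits inside $B$ is therefore
$$\mathcal O\Big(\sum_{k\geq 0}\min\Big\{(4/3)^k,\ \big((3/4)^kV_B/\theta_j\big)^{2/3}\Big\}\Big)=\mathcal O\big((V_B/\theta_j)^{2/5}\big).$$
Since $\sum_BV_B<4$, concavity gives $|\mathcal P|=\mathcal O(L2^j)$. It follows that $F_+-F_-\le|\mathcal P|\theta_j=\mathcal O(2^{-3j/2})$. Proposition 4 applies with $c_j=\mathcal O(L2^j)$ and $\delta_j=\mathcal O(2^{-3j/2})$, and now $\sum_jc_j\delta_j=\mathcal O(L)$. ∎

## V. A matching lower bound

In the exact case of Theorem 1, each of about $\log d$ scales contributes about $\log d$ to the expected cost. We construct one input on which all these contributions are necessary. At each scale, there is a set of indices whose probability almost vanishes under a small perturbation of the potential. A sampler must rule out this perturbation before it returns one of them.

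*Theorem 3:* Fix $\omega\le0$, $d\ge2^{42}$ and $0\le\gamma\le1/d$. Suppose an algorithm returns an index within total variation $\gamma$ of $x^\star(y)$, for every $y$ and every $\omega$-potential. Then it makes $\Omega(Q(d,\gamma))$ expected evaluations on some input, even if access to $y$ and all other computation are free.

*Proof:* Let $k=\lfloor\frac13\log_2d\rfloor\ge14$, and set
$$M=2^k,\qquad K=4kM^2,\qquad h=\frac1K,\qquad\sigma=\frac h{dK},\qquad\zeta=\frac{2^{-kM}h}d.$$

*The instance.* For $0\le b<k$ and $0\le r<M$, give $2^b$ coordinates the score $(M+r)2^{-b}h$. These coordinates form the *body*. There are fewer than $M^2$ of them, their scores are at least $2h$, and the sum of their scores is
$$W=kh\sum_{r=0}^{M-1}(M+r)\le\tfrac38.$$
Thus $R=(1-W)/h$ is an integer between $5K/8$ and $K$. The remaining coordinates form the *tail*, and there are at least $K$ of them. Number them $t=1,2,\dots$, and give coordinate $t$ the score $-1-t\sigma$.

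Let $\phi_0$ be any $\omega$-potential such that
$$\phi_0(-1)=\zeta,\qquad\phi_0(-1+\sigma)=h,\qquad\phi_0(0)=h+\zeta,\qquad\phi_0(u)=u\ \text{ for }u\ge2h.$$
At $\nu_0=(R-1)\sigma\le h/d$, the body contributes at most $W+h$ to $F$. Each tail coordinate $t\le R-2$ contributes between $h$ and $h+\zeta$, and every other tail coordinate contributes at most $\zeta$. Hence
$$F(\nu_0)\le W+h+(R-2)h+d\zeta\le1.$$
So $\nu^\star\ge\nu_0$, and $x_t^\star\ge h$ for all $t\le R-2$.

For $1\le j<k$, let $D_j=2^{-j-9}K$, which is an integer at least $2$. The sets of tail coordinates
$$I_j=\{t:R-2D_j<t\le R-D_j\}$$
are pairwise disjoint, and
$$x^\star(I_j)\ge D_jh=2^{-j-9}\quad\text{under }\phi_0. \tag{7}$$

*The perturbations.* Fix $j$. For each $b$, cut $[M2^{-b}h,\,2M2^{-b}h)$ into $2^j$ equal intervals. This gives $n=k2^j$ disjoint intervals. Each interval $[\alpha,\alpha+w)$ has width $w=M2^{-b-j}h$. It contains $M2^{-j}\ge2$ equally spaced body scores, starting at $\alpha$, each of multiplicity $2^b$.

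For a set $S$ of these intervals, define $\phi_S$ by adding
$$\frac w4\sin^2\frac{\pi(u-\alpha)}w$$
to $\phi_0$ on every interval of $S$. The added term and its derivative vanish at the endpoints, and its derivative is at most $\pi/4<1$ in absolute value. So $\phi_S$ is an $\omega$-potential. The average of $\sin^2$ over the scores of an interval is $\frac12$. Each interval of $S$ therefore increases the contribution of the body to $F(0)$ by
$$2^b\cdot M2^{-j}\cdot\frac w8=\frac{4^{-j}}{32k}.$$

We claim that
$$x^\star(I_j)\le d\zeta\quad\text{under }\phi_S,\text{ whenever }|S|\ge n/4. \tag{8}$$
Otherwise $x_t^\star>\zeta$ for some $t\in I_j$, so that $\nu^\star>t\sigma>0$. The body then has mass at least $W+2^{-j-7}$. Moreover, each of the $t-1\ge R-2D_j$ earlier tail coordinates has mass at least $h$. The total mass is at least $1+2^{-j-7}-2^{-j-8}>1$, a contradiction.

*Indistinguishability.* Suppose that $\gamma\le2^{-n}$, and note that also $d\zeta\le2^{-n}$. Let $\pi_j$ be the probability that the algorithm, run on $\phi_0$, returns an element of $I_j$ after at most $n/2$ evaluations.

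Fix a random seed for which this happens. Each evaluation reveals one point of the graph of $\phi_0$, whose abscissa lies in at most one interval. Choose $n/2$ intervals that include all those touched in this way. With probability at least $2^{-n/2-1}$, a uniformly random set $S$ avoids them and has size at least $n/4$. For such a set $S$, the run on $\phi_S$ is identical.

Averaging over the seed and using (8), we obtain $\pi_j2^{-n/2-1}\le\gamma+d\zeta$, hence $\pi_j\le2^{2-n/2}$. By (7), the probability that the run on $\phi_0$ returns an element of $I_j$ after more than $n/2$ evaluations is at least
$$2^{-j-9}-\gamma-\pi_j\ \ge\ 2^{-j-9}-2^{3-n/2}\ \ge\ 2^{-j-10}.$$
The last step uses $n/2=k2^{j-1}\ge j+13$.

*Summing over scales.* This argument applies to every $j$ with
$$1\le j\le j^\star=\min\Big\{k-1,\ \Big\lfloor\log_2\frac{\log_2(1/\gamma)}k\Big\rfloor\Big\},$$
where $j^\star=k-1$ if $\gamma=0$. The sets $I_j$ are disjoint, so the expected number of evaluations on $\phi_0$ is at least
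$$\sum_{j=1}^{j^\star}k2^{j-1}\cdot2^{-j-10}=2^{-11}kj^\star.$$
Finally, $\log_2(1/\gamma)/k\ge3\log_d\frac1\gamma\ge2+\log_d\frac1\gamma$. Thus $kj^\star=\Omega(Q(d,\gamma))$. ∎

## VI. Applications to online learning

### A. Bandit algorithms

Consider Algorithm 1 with any rule for choosing an $\omega$-potential at each round. Its *fast version* calls Algorithm 2 to obtain $(i_\tau,u)$, plays $i_\tau$, and subtracts $\ell^{(\tau)}_{i_\tau}/(2u)$ from $y_{i_\tau}$.

The losses may depend on past actions. The regret against an action $i$ is $\mathbb E\sum_\tau(\ell^{(\tau)}_{i_\tau}-\ell_i^{(\tau)})$. Let $\xi_\tau=1/(2U_\tau)$, where the $U_\tau$ are independent and uniform on $[\frac12,1]$.

*Corollary 1:* The fast version takes expected time $\mathcal O(\log^2d)$ per round, and $\mathcal O(\log d)$ with $\Gamma$-regular potentials. Its regret against any action is exactly $1/\ln2$ times the regret of Algorithm 1 on the losses $\xi_\tau\ell^{(\tau)}\in[0,1]^d$.

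*Proof:* The time bounds are Theorems 1 and 2. By the ideal law, $u=U_\tau x_{i_\tau}$, where $U_\tau$ is independent of the past, of $\ell^{(\tau)}$ and of $i_\tau$. The quantity subtracted is therefore $\xi_\tau\ell^{(\tau)}_{i_\tau}/x_{i_\tau}$, which is the update of Algorithm 1 on the modified losses. The two processes have the same law. Since $\mathbb E\xi_\tau=\ln2$, independence gives the relation between the regrets. ∎

If the original losses are i.i.d., so are the modified ones, with all gaps multiplied by $\ln2$. Hence worst-case and gap-dependent guarantees such as those of [1], [21] carry over up to constant factors, without a new regret analysis.

Sampling with $\gamma=T^{-2}$ changes the regret by at most $2$. When $T$ is polynomial in $d$, this gives $\mathcal O(\log d)$ amortized expected time per round for every $\omega$-potential.

### B. Exponentially many actions

Let the actions be the $d$ source-to-sink paths of an acyclic network with $n$ vertices and $m$ edges, in which every vertex lies on such a path. The score of a path is the sum of arbitrary real weights on its edges.

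Exponential weights can be sampled in this setting because they factor over edges [19]; see [3] for other structured action sets. Other potentials do not factor, but Proposition 4 only needs covers. We build them with the geometric rounding of counts that is used in deterministic approximate counting [13], [18].

*Theorem 4:* For every $\omega$-potential, a path can be drawn exactly from $x^\star(y)$ in expected time $\mathcal O(mn\log m\log^2d)$, with $\mathcal O(\log^2d)$ expected evaluations. Since $\log_2d\le m$, this is polynomial in the size of the network.

*Proof:* We first describe how to *compress* a $\kappa$-cover of at most $d$ elements, with a parameter $\varepsilon\in(0,1]$. List the elements cell by cell, in decreasing order of labels. Put $r_1=1$ and $r_{k+1}=\lfloor(1+\varepsilon)r_k\rfloor+1$. The $k$-th new cell consists of the elements with ranks in $[r_k,r_{k+1})$, and its label is the old label at rank $r_k$.

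There are $\mathcal O(\varepsilon^{-1}\log d)$ new cells, and the label of an element never decreases. Suppose cell $k$ is the last one with label at least $s$. Then the left side of (4) was at least $r_k$, and it is now at most $r_{k+1}-1\le(1+\varepsilon)r_k$. The result is a $\kappa(1+\varepsilon)$-cover.

Given $\delta\in(0,1]$, process the vertices in reverse topological order, starting from the empty path at the sink. At each vertex, take the cover at the head of each outgoing edge and shift its labels by the weight of that edge. Merge these sorted lists, and compress with $\varepsilon=\delta/(4n)$. At the source, compress once more with $\varepsilon=\delta/4$.

A disjoint union of $\kappa$-covers is a $\kappa$-cover, so the final factor is at most $e^{\delta/2}\le1+\delta$. We obtain a $(1+\delta)$-cover with $\mathcal O(\delta^{-1}\log d)$ cells, in time $\mathcal O(\delta^{-1}mn\log m\log d)$ and without any evaluation.

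Only sizes, labels and rank offsets are stored. A rank at a vertex determines an outgoing edge and a rank at the head of that edge. A uniform path in a cell can therefore be recovered within the same time bound.

Algorithm 2 uses the cover with $\delta=1$. At stage $j=0,1,\dots$, the test builds the cover with $\delta=2^{-j}$. It answers yes if $G(\nu)<1$, and no if $G(\nu)\ge1+\delta$. By Proposition 3 these answers are correct, and an inconclusive stage implies $|F(\nu)-1|\le2^{-j}$.

Once $\delta<1/d$, the sum in (4) equals $|\{i:y_i\geq s\}|$, because both are integers and they differ by less than one. Then $G=F$, and the test answers directly. There are thus $\mathcal O(\log d)$ stages. In Proposition 4, each stage contributes $\mathcal O(\log d)$ evaluations and $\mathcal O(mn\log m\log d)$ time. ∎

## VII. Conclusion

We determined the cost of sampling from a Bregman projection onto the simplex with a general $\omega$-potential. It is $\Theta(\log^2d)$ for exact samples and $\Theta(\log d)$ for inverse-polynomial error, whereas computing a single coordinate accurately costs $\Omega(d)$. A closed form for the dual variable is not needed, because the sampler never computes that variable.

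Some questions remain open. Algorithm 1 is written in dual averaging form. For a fixed potential with $\omega=0$, this coincides with mirror descent, since $\phi^{-1}(x_i^\star)=y_i+\nu^\star$ and (1) is invariant under a common shift of the scores. For $\omega<0$, mirror descent resets the scores of the coordinates that reach zero, using the exact value of $\nu^\star$. Our results cover one such step but not a sequence of them.

The potentials in Theorem 3 are not convex, and we do not know whether convexity alone allows exact sampling in time $\mathcal O(\log d)$. It would also be useful to extend the method to other polytopes, such as those used in semi-bandit problems.
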